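# Tail-Risk-Safe Visit Counts in Monte Carlo Tree Search: Exact Regret Rates from the Strahler Number

Claude

*Autonomous unpublished manuscript*

## Abstract

In Monte Carlo Tree Search (MCTS), each node pools the rollouts that passed through it, and the policy defined by the visit counts inherits the tail risk of that pool. For search under Conditional Value-at-Risk (CVaR) constraints, Zhang, Ghosh and Lan state two guarantees: regret $\tilde O(\sqrt T)$, and CVaR violation $\tilde O(N^{-1/2})$ at a node with $N$ visits that passes an empirical test. We determine how far any planner can deliver both kinds of guarantee at once.

The answer depends on the rank $r$ of the tree, a Horton–Strahler number that equals the depth when the tree is complete. Let $\nu_r$ solve $(1-\nu)^r=2\nu$. If every node must have violation $\tilde O(N^{-\nu})$, the minimax regret is $\tilde\Theta(T^{1-(1-\nu)^r/2})$ for $\nu\le\nu_r$, and sublinear regret is impossible for $\nu>\nu_r$. Since $\nu_1=1/3$, $\nu_2=2-\sqrt3$ and $\nu_r\sim(\ln r)/r$, the rate $N^{-1/2}$ is out of reach on every tree. For a fixed tolerance $\eta$, the minimax regret is $\tilde\Theta(\sqrt{T/\eta^{r}})$. We extend the threshold to stochastic transitions. All results hold for every spectral risk measure with bounded spectrum other than the mean.

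## 1 Introduction

MCTS [2] returns a tree of statistics. Its visit counts define a policy at every node, which can be executed, used as a training target, or kept for the next search [3]. When rare large costs matter, we would like this policy to respect a tail-risk budget from each node it can reach.

Zhang, Ghosh and Lan [1] pursue tail-risk safety with two algorithms, CVaR-MCTS and W-MCTS. Their safety theorems are conditional. If the empirical CVaR stored at each internal node is within budget, then the true CVaR is within budget up to $\tilde O(N(s)^{-1/2})$, where $N(s)$ counts the visits to node $s$. Their regret theorems state a bound of $\tilde O(\sqrt T)$ after $T$ rollouts, with a constant linear in the depth for CVaR-MCTS. They do not show that a low-regret search can satisfy the condition. This paper asks: *how fast can the CVaR violation at every node shrink with its visit count, and how much regret does each rate cost?*

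The difficulty is that mixing safe behaviours can be unsafe. Take the worst 10% of outcomes and a budget of $1/2$. One action always costs $1/2$. Another costs $1$ with probability $0.05$ and $0$ otherwise. Each has CVaR $1/2$, but their even mixture has CVaR $5/8$.

**First**, we show that this effect compounds down the tree. There are instances in which a node with $N$ visits and tolerance $N^{-\nu}$ can spend only about $N^{1-\nu}$ visits away from its most visited leaf. Those visits enter other nodes, which face the same restriction. After $r$ such steps, some leaf has only about $T^{(1-\nu)^r}$ visits, so its law is known only to accuracy $T^{-(1-\nu)^r/2}$. This forces regret of order $T^{1-(1-\nu)^r/2}$, even when the costs are known and every leaf is safe.

**Second**, we find a threshold for unknown costs. If that accuracy is worse than the root's tolerance $T^{-\nu}$, the planner cannot tell whether the leaf is safe to use. Regret is then linear.

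**Third**, we give a planner, Level-MCTS, that matches both bounds on every tree. It explores optimistically and then adds rollouts until one leaf dominates each node.

In summary, the two guarantees of [1] cannot hold together for any planner, and we identify the best guarantees of that form that can. Under a mean-cost constraint, both exponents $1/2$ are attainable on every tree, so the loss is caused by tail risk.

## 2 Background

**Safe RL.** With expected-cost constraints, optimism gives $\tilde O(\sqrt T)$ regret and violation [5]. A known policy with safety margin $\sigma$ allows zero violation, with leading regret term $\tilde O(\sqrt T/\sigma)$ [6]. CVaR constraints have been studied through policy gradients [7] and in bandits [8]. The constraint in [8] applies to each arm separately, and our exploration phase is essentially their optimistic rule.

**Risk of pooled outcomes.** Convex constraints and quasiconvex objectives of the pooled outcomes admit square-root rates [9, 10]. For the empirical mean–variance criterion, mixing arms is costly, and the worst-case regret is of order $T^{2/3}$ [11, 12]. This is the closest lower bound we know, and our case $r=1$, $\nu=1/3$ has the same cause. The concavity of CVaR under mixing follows from the variational formula of [4]. Besbes and Rieger [13] relate the resulting gap to the absence of a common quantile. These works do not consider nested pools.

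**Risk-aware MCTS.** Later work gives finite-time guarantees for entropic risk [14] and for nested CVaR [15], both without constraints. The $n^{-1/2}$ rate of [15] uses visit-weighted averages of CVaR values, which its authors distinguish from the CVaR of the mixture. The depth-dependent bad examples of [16] concern particular selection rules, whereas our lower bounds apply to all planners.

**Strahler numbers.** The Horton–Strahler number arose in hydrology and in register allocation; see [17]. Our level assignment is a unique-maximum colouring, an idea from conflict-free colouring [18].

## 3 Preliminaries

**Search model.** Fix a rooted tree with $L\ge2$ leaves and depth $H$, in which every internal node has at least two children. A rollout chooses a path to a leaf $\ell$. It then observes an independent draw of the total reward $R\in[0,1]$ and the total cost vector $C\in[0,1]^K$. Let $\mu_\ell$ be the mean reward and $P_\ell$ the cost law. This describes open-loop search, as well as MDPs whose randomness follows the last decision. Section 3.3 allows random transitions between decisions.

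The planner knows the tree and $T$, and may randomize. Let $N(s)$ be the final visit count of node $s$. The visit-count policy moves from $s$ to its child $s'$ with probability $N(s')/N(s)$. Started from a visited node $s$, its cost law is
$$P_s=\sum_{\ell\text{ below }s}\frac{N(\ell)}{N(s)}\,P_\ell .$$

**CVaR.** Fix $\alpha\in(0,1)$ and budgets $\boldsymbol\tau\in(0,1)^K$, and put $\beta=1-\alpha$. For $Z\in[0,1]$,
$$\mathrm{CVaR}_\alpha(Z)=\int_0^1h(\Pr[Z>z])\,dz,\qquad h(u)=\min\{1,u/\beta\}.\tag{1}$$
The *excess* of a cost law is $\mathrm{ex}(P)=\max_k\big(\mathrm{CVaR}_\alpha(P^{(k)})-\tau_k\big)$. Let $\|P-Q\|$ be the largest sup-distance between corresponding marginal distribution functions. By (1),
$$|\mathrm{ex}(P)-\mathrm{ex}(Q)|\le\|P-Q\|/\beta.\tag{2}$$

Our proofs use only that $h$ is concave, nondecreasing, $1/\beta$-Lipschitz and not linear, with $h(0)=0$ and $h(1)=1$. They therefore cover every spectral risk measure [19] with bounded spectrum except the mean.

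**Definition 1 (Safe search).** A *tolerance profile* is a nonincreasing function $\varepsilon:[0,\infty)\to(0,1]$, equal to $1$ on $[0,1]$, for which $F(x)=x\,\varepsilon(x)$ is nondecreasing. A run is *safe* if $\mathrm{ex}(P_s)\le\varepsilon(N(s))$ at every visited node.

A tolerance of $1$ imposes no restriction. For $c\ge1$, every profile satisfies
$$F(cx)\le cF(x),\qquad \varepsilon(cx)\ge\varepsilon(x)/c.\tag{3}$$
We use two families, each with a burn-in $b\ge1$.

- The *power profile* is $\varepsilon(x)=\min\{1,(b/x)^\nu\}$, with $\nu\in(0,1)$. The confidence width and the Wasserstein radius of [1] correspond to $\nu=1/2$.
- The *PAC profile* is $\varepsilon(x)=\min\{1,\max\{\eta,b/x\}\}$, with $\eta\in(0,1)$. It is met whenever all nodes with at least $b$ visits have excess at most $\eta$, the form of conclusion in [1, Theorem 1].

**Definition 2 (Regret).** A leaf is *feasible* if $\mathrm{ex}(P_\ell)\le0$. We assume that one exists, and let $J^\star$ be the largest mean reward of a feasible leaf. The regret is $\mathcal R_T=\mathbb E\sum_{t=1}^T(J^\star-R_t)$.

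Thus $J^\star$ is the best value of a randomized policy that meets the budget from every node it reaches. The benchmark of [1] is constrained only at the root and is at least as large, so our lower bounds also apply to it.

**Definition 3 (Rank).** A leaf has Strahler number $S=0$. If the largest number among the children of $s$ is $m$, then $S(s)=m+1$ when at least two children attain $m$, and $S(s)=m$ otherwise. The *rank* of the tree is
$$r=1+\max\{S(s): s\text{ is a child of the root}\}.$$

We have $r\le\min\{H,1+\log_2L\}$, and $r=H$ for complete trees. We write $F^{(r)}$ for the $r$-fold iterate of $F$. All proofs are in the appendix.

### 3.1 Lower bounds

Put $w=\frac12\min_k\min\{\tau_k,1-\tau_k\}$ and $\kappa=c_0/L$. The constant $c_0\in(0,w]$ depends only on $\alpha$ and $\boldsymbol\tau$, and is defined in Lemma 1. Both theorems below use a single cost coordinate and need safety only at internal nodes.

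**Theorem 1 (Regret of safe search).** *Let $\sigma\in[0,w]$ and $F_\sigma(x)=F(x)+\sigma x$. For every $T$ there is a family of instances with the same cost laws, in which every leaf has excess $-\sigma$, such that the following holds. Any planner that is safe with probability at least $1/2$ on each instance has, on one of them,*
$$\mathcal R_T\ \ge\ \frac{\kappa^{r/2}}{768L^2}\cdot\frac{T}{\sqrt{F_\sigma^{(r)}(T)}} .$$

The planner may be told the cost laws in advance, so a better CVaR estimator cannot avoid this bound. When the costs must also be learned, there is a second obstruction.

**Theorem 2 (Linear regret).** *Suppose that $F^{(r)}(T)\,\varepsilon(T)^2\le\kappa^{r+2}/9$. There is a family of instances with the same deterministic rewards and a common feasible leaf such that the following holds. Any planner that is safe with probability at least $1/2$ on each instance has $\mathcal R_T\ge T/(24L^2)$ on one of them.*

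Here the planner may be told both the rewards and a safe baseline policy.

### 3.2 Level-MCTS

To match these bounds, we place the visit counts on a rapidly decreasing scale $t_0>t_1>\cdots$. Every node is given exactly one leaf on its largest scale, so its pool is close to the law of that leaf. Given $\delta\in(0,1)$, put
$$A=8L/\beta,\qquad \iota=\ln\big(2(K+1)LT/\delta\big).$$

> **Algorithm 1: Level-MCTS**
>
> **Init.** Set $t_0=T$ and $t_{j+1}=F(t_j)/A$. If $t_r<1$, play one leaf $T$ times and stop.
>
> **Explore.** Visit each leaf once. Call a leaf with $n$ samples *plausible* if its empirical cost law has excess at most $\sqrt{\iota/n}/\beta$. Repeatedly visit the plausible leaf maximizing $\hat\mu_\ell+\sqrt{\iota/n}$, or any leaf if none is plausible. Stop when some leaf $\ell^\star$ has $\lfloor t_r\rfloor$ visits. Let $n_\ell$ be the counts at this time, and put $x_\ell=\max\{j:t_j\ge n_\ell\}$.
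>
> **Backprop.** From the bottom up, give each node $s$ a leaf $d(s)$ and a level $y(s)$.
> 1. On the path from the root to $\ell^\star$, set $d(s)=\ell^\star$ and $y(s)=0$.
> 2. At any other leaf, set $d(\ell)=\ell$ and $y(\ell)=x_\ell$.
> 3. At any other node, let $m$ be the smallest level of a child. Among the children of level $m$, choose one with the smallest Strahler number and copy its $d$. Set $y(s)=m$ if only one child has level $m$, and $y(s)=m-1$ otherwise.
>
> **Fill.** Let $z_\ell=\min\{y(s):d(s)=\ell\}$. Bring each leaf $\ell\ne\ell^\star$ up to $\lfloor t_{z_\ell}\rfloor$ visits. Give all remaining rollouts to $\ell^\star$.

The tie-breaking rule ensures that no leaf is promoted by more than $r$ scales. A leaf abandoned early, because it looked poor or unsafe, therefore receives few extra visits.

**Theorem 3 (Guarantee for Level-MCTS).** *Suppose that every leaf is feasible, or that*
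$$F^{(r)}(x)\,\varepsilon(x)^2\ \ge\ 144A^r\iota/\beta^2\quad\text{for all }x\in[1,T]\text{ with }\varepsilon(x)<1.\tag{4}$$
*Then Level-MCTS is safe with probability at least $1-\delta$, and*
$$\mathcal R_T\ \le\ 5LA^{r/2}\sqrt{\iota}\cdot\frac{T}{\sqrt{F^{(r)}(T)}}+\delta T .$$

For a fixed tree and $\delta=1/T$, this matches Theorem 1 with $\sigma=0$ up to a factor $O(\sqrt{\ln T})$. Condition (4) involves the same quantity as Theorem 2. It says that a node's tolerance must cover the statistical error of $F^{(r)}(N)$ samples, although the node holds $N$.

Let $\nu_r\in(0,1/2)$ be the unique solution of $(1-\nu)^r=2\nu$.

**Corollary 1 (Exact rates).** *Fix the tree, $K$, $\alpha$ and $\boldsymbol\tau$, and let $C$ be a sufficiently large constant. The upper bounds below hold with safety probability $1-1/T$. The lower bounds hold for all planners with safety probability at least $1/2$.*

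1. *For the power profile with $\nu\le\nu_r$ and $b=C\ln T$, the minimax regret is $\tilde\Theta\big(T^{1-(1-\nu)^r/2}\big)$. On instances whose leaves are all feasible, this holds for every $\nu\in(0,1)$.*
2. *For the power profile with $\nu>\nu_r$ and any $b$ polylogarithmic in $T$, every safe planner has worst-case regret $\Omega(T)$.*
3. *For the PAC profile with $b=C\eta^{-2}\ln T$ and $\eta^rT\ge b$, the minimax regret is $\tilde\Theta\big(\sqrt{T/\eta^r}\big)$. The hidden factors do not depend on $\eta$.*

As $\nu$ increases to $\nu_r$, the regret exponent rises continuously from $1/2$ to $1-\nu_r$. It then jumps to $1$.

For comparison, replace CVaR by the mean and run the Explore rule for all $T$ rounds. The excess of a mixture is then at most the average excess. Inequality (7) in the appendix and Cauchy–Schwarz give excess at most $3\sqrt{L\iota/N(s)}$ at every node and regret at most $3\sqrt{LT\iota}+\delta T$, whatever the rank.

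We can also apply the lower bounds directly to the hypothesis of the safety theorems in [1]. Say that a run *passes* if the empirical CVaR is at most $\boldsymbol\tau$ at every internal node with at least $b$ visits.

**Corollary 2 (The empirical test).** *Let $b\ge L\beta^{-2}\ln(8(K+1)LT)$.*

1. *If $b$ is polylogarithmic in $T$, every planner has an instance on which it passes with probability below $3/4$ or has regret $\Omega(T)$.*
2. *Let $0<\sigma\le w$ and $T\ge b\,\sigma^{-r-1}$. Suppose that a planner passes with probability at least $3/4$ whenever all leaves have excess $-\sigma$. On one such instance,*
$$\mathcal R_T\ge\frac{(\kappa/2\sigma)^{r/2}}{768L^2}\sqrt T .$$

On a complete binary tree with $\sigma=\kappa/(2L)$, the last bound equals $L^{\frac12\log_2L-2}\sqrt T/768$. So even if every deterministic policy is strictly safe, passing the test rules out a regret bound of the form $\mathrm{poly}(L,1/\sigma)\sqrt T$.

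### 3.3 Stochastic transitions

Now let each edge $(s,a)$ either end the rollout or lead to a random child with an unknown law. Each path contains at most $H$ decisions. We call nodes and edges *vertices*.

Each rollout follows a deterministic policy. A policy *reaches* a vertex $v$ if it takes all the actions on the path to $v$. We assume that it then visits $v$ with probability at least a known $p_0>0$.

Let $P_{v,\pi}$ be the law of the total cost under $\pi$, given a visit to $v$. It depends only on the choices of $\pi$ at and below $v$. Let $P_v$ be the average of these laws over the rollouts that visited $v$, and apply Definition 1 to all vertices. Let $J^\star$ be the best value of a deterministic policy with $\mathrm{ex}(P_{v,\pi})\le0$ at every vertex it reaches. We assume that such a policy exists.

**Theorem 4 (Stochastic transitions).** *There is a constant $C$, depending on the tree, $K$, $\alpha$ and $p_0$, with the following property. Suppose that $F^{(H)}(x)\varepsilon(x)^2\ge C\ln(2T/\delta)$ for all $x\in[1,T]$ with $\varepsilon(x)<1$. Then some planner is safe with probability at least $1-\delta$ and has $\mathcal R_T\le T\varepsilon(T)+\delta T$.*

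Every such tree therefore admits violation $\tilde O(N^{-\nu_H})$ together with regret $\tilde O(T^{1-\nu_H})$. Complete deterministic trees are a special case. By Corollary 1, no faster decay is compatible with sublinear regret over this class, and the regret exponent at $\nu_H$ is optimal.

## 4 Numerical Evaluation

The table evaluates the formulas of Corollary 1 and involves no simulation.

| Rank $r$ | Fastest decay $\nu_r$ | Regret exponent at $\nu_r$ | Regret exponent at $\nu=1/2$, all leaves feasible |
|---|---|---|---|
| any, with a mean constraint | $1/2$ attainable | $1/2$ | $1/2$ |
| 1 | $1/3$ | $2/3$ | $3/4$ |
| 2 | $2-\sqrt3$ | $\sqrt3-1$ | $7/8$ |
| 3 | 0.229 | 0.771 | $15/16$ |
| 5 | 0.183 | 0.817 | $63/64$ |
| 10 | 0.128 | 0.872 | $1-2^{-11}$ |
| 20 | 0.085 | 0.915 | $1-2^{-21}$ |

The last row corresponds to a complete tree with the horizon used in the traffic experiments of [1]. These are worst-case exponents and do not predict performance on those particular tasks.

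## 5 Conclusion and Future Work

We determined the regret cost of making the visit-count policy tail-safe from every node. The cost is governed by the $r$-fold iterate of the allowed cumulative violation, where $r$ is a Strahler number of the tree. The dependence on $r$ comes from subtrees that the search explores and then abandons. A certificate for the root alone avoids this dependence, but the rank-one lower bounds still apply to it.

Our upper and lower bounds differ by factors that can be quasi-polynomial in $L$, and closing this gap remains open. For stochastic transitions, we have not removed the assumption on $p_0$, treated randomized benchmarks, or found the rate for each individual tree.

## Appendix A: Proof

### A.1 Proof of Theorem 1

We use three lemmas. Write $\tau=\tau_1$, and set all cost coordinates other than the first to zero.

**Lemma 1 (Safe laws that cannot be mixed).** *There is $c_0\in(0,w]$, depending only on $h$ and $\boldsymbol\tau$, and there are laws $Q_{i,\theta}$ on $[w,1]$, for $1\le i\le L$ and $\theta\in[0,1]$, such that:*

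*(a) $\mathrm{CVaR}_\alpha(Q_{i,0})=\tau$ and $\chi^2(Q_{i,\theta}\,\|\,Q_{i,0})\le\theta^2$.*

*(b) With $\kappa=c_0/L$, every probability vector $q$ and all $\theta_1,\dots,\theta_L\in[0,1]$ satisfy*
$$\mathrm{CVaR}_\alpha\Big(\sum_iq_iQ_{i,\theta_i}\Big)-\tau\ \ge\ \kappa\max\Big\{1-\max_iq_i,\ \sum_iq_i\theta_i\Big\}.$$

*Proof.* Choose $p\in(0,1/2]$ so small that $h(2p)<1$ and $h$ is not affine on $[p,1]$. Concavity and $h(1)=1$ give $0<h(p)<h(2p)$. Define
$$\varphi(u)=h\big(u+(1-u)p\big)-u-(1-u)h(p).$$
This function is concave on $[0,1]$, vanishes at both endpoints, and is not identically zero. Hence $\varphi(1/2)>0$ and $\varphi(u)\ge2\varphi(1/2)\min\{u,1-u\}$. Put
$$c_0=w\min\{2\varphi(1/2)h(p),\ h(2p)-h(p)\}.$$

Let $w_i=iw/L$ and $v_i=\tau-h(p)w_i$. Let $Q_{i,\theta}$ be the law of $v_i+w_iB$, where $B$ is Bernoulli with mean $p(1+\theta)$. The divergence in (a) equals $p\theta^2/(1-p)\le\theta^2$. By (1) and concavity,
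$$\mathrm{CVaR}_\alpha(Q_{i,\theta})=\tau+w_i\big(h(p+p\theta)-h(p)\big)\ge\tau+\kappa\theta,$$
with equality at $\theta=0$. This proves (a). Since (1) is concave in the law, it also proves the second bound in (b).

For the first bound, monotonicity lets us take every $\theta_i=0$. Let $g_i(z)=Q_{i,0}((z,1])$. The left side of (b) then equals
$$\int_0^1\Big[h\Big(\sum_iq_ig_i(z)\Big)-\sum_iq_ih(g_i(z))\Big]dz,$$
and the integrand is nonnegative.

The interval $(v_{j+1},v_j)$ has length $h(p)w/L$. On it, $g_i=1$ for $i\le j$ and $g_i=p$ for $i>j$. The integrand there is $\varphi(u_j)$, where $u_j=q_1+\dots+q_j$. So the integral is at least $\kappa\sum_{j=1}^{L-1}\min\{u_j,1-u_j\}$.

Put $u_0=0$ and choose $i$ with $u_{i-1}\le1/2\le u_i$. The last sum is at least $u_{i-1}+1-u_i=1-q_i$. ∎

Number the leaves $1,\dots,L$, and fix a child $s^\circ$ of the root with $S(s^\circ)=r-1$. Put $G=F_\sigma/\kappa$ and $n=G^{(r)}(T)$. The function $F_\sigma$ is nondecreasing, maps $[1,\infty)$ into itself, and satisfies the first inequality of (3). Therefore
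$$1\le n\le\kappa^{-r}F_\sigma^{(r)}(T).\tag{5}$$

**Lemma 2 (A rarely visited leaf).** *Suppose that each leaf $i$ has cost law $Q_{i,\theta_i}$ shifted down by $\sigma$. In a run that is safe at all internal nodes and has $N(s^\circ)<T/2$, some leaf below $s^\circ$ has at most $n$ visits.*

*Proof.* Safety and Lemma 1(b) give, at every internal node,
$$N(s)-\max_{\ell\text{ below }s}N(\ell)\le G(N(s)).\tag{6}$$
This also holds when $N(s)=0$.

We show by induction from the leaves that every node $s$ has a leaf below it with at most $G^{(S(s))}(N(s))$ visits. For a leaf this is immediate. If a child of $s$ has Strahler number $S(s)$, apply the hypothesis to that child and use that $G$ is nondecreasing.

Otherwise, two children have number $S(s)-1$. Fix a most visited leaf below $s$. One of these two children does not contain it, and so has at most $G(N(s))$ visits by (6). Apply the hypothesis to that child.

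It remains to show that $N(s^\circ)\le G(T)$. Fix a most visited leaf of the whole tree. If it lies outside the subtree of $s^\circ$, the bound follows from (6) at the root. If it lies inside, (6) gives $G(T)\ge T-N(s^\circ)>N(s^\circ)$. ∎

**Lemma 3 (Change of measure).** *Let two instances differ only at leaf $\ell$, where their outcome laws $D_0,D_1$ satisfy $\chi^2(D_0\|D_1)\le1/n$. If an event $E$ of the run implies $N(\ell)\le n$, then $\Pr_1[E]\ge\Pr_0[E]^2/3$.*

*Proof.* Draw the outcome sequence of each leaf in advance. The event $E$ is determined by the planner's random seed, the sequences of the other leaves, and the first $\lfloor n\rfloor$ outcomes of $\ell$. The likelihood ratio $\Lambda=d\Pr_0/d\Pr_1$ of these variables satisfies $\mathbb E_1\Lambda^2\le(1+1/n)^n\le3$. By Cauchy–Schwarz, $\Pr_0[E]^2=(\mathbb E_1[\Lambda\mathbf 1_E])^2\le3\Pr_1[E]$. ∎

We now prove the theorem. Give leaf $i$ the cost law $Q_{i,0}$ shifted down by $\sigma$. Rewards are Bernoulli and independent of costs. Put $\Delta=1/(8\sqrt n)$.

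In instance $I_0$, the leaves below $s^\circ$ have mean reward $1/2$, and all others have mean $1/2+\Delta$. For each leaf $\ell$ below $s^\circ$, instance $I_\ell$ raises the mean of $\ell$ to $1/2+2\Delta\le3/4$. The divergence in Lemma 3 is at most $4\Delta^2/(3/16)\le1/n$. All leaves are feasible, so no choice of leaf contributes negative regret.

If $\Pr_0[N(s^\circ)\ge T/2]\ge1/4$, the regret on $I_0$ is at least $\Delta T/8$.

Otherwise, with probability at least $1/4$ the run on $I_0$ is safe and has $N(s^\circ)<T/2$. By Lemma 2, for some $\ell$ below $s^\circ$ the event
$$E_\ell=\{N(s^\circ)<T/2,\ N(\ell)\le n\}$$
has $\Pr_0[E_\ell]\ge1/(4L)$. Lemma 3 gives $\Pr_\ell[E_\ell]\ge1/(48L^2)$. On $E_\ell$, more than $T/2$ rollouts use leaves with gap $\Delta$ in $I_\ell$.

In both cases some instance has regret at least $\Delta T/(96L^2)=T/(768L^2\sqrt n)$. Inequality (5) completes the proof. ∎

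### A.2 Proof of Theorem 2

Keep the notation above with $\sigma=0$, and put $\theta=3\varepsilon(T)/\kappa$. The hypothesis and (5) give $n\theta^2\le1$. In particular, $\theta\le1$.

In $I_0$, each leaf $i$ below $s^\circ$ has reward $1$ and cost law $Q_{i,\theta}$. Every other leaf $i$ has reward $0$ and the feasible cost law $Q_{i,0}$. For $\ell$ below $s^\circ$, instance $I_\ell$ changes the cost law of $\ell$ to $Q_{\ell,0}$, so that $J^\star=1$.

In a safe run on $I_0$, Lemma 1(b) at the root gives $\kappa\theta N(s^\circ)/T\le\varepsilon(T)$. Hence $N(s^\circ)\le T/3$. By Lemma 2, some $\ell$ has $\Pr_0[E_\ell]\ge1/(2L)$.

Lemmas 1(a) and 3 now give $\Pr_\ell[E_\ell]\ge1/(12L^2)$. On $E_\ell$, more than $T/2$ rollouts earn $0$, and no rollout ever earns more than $J^\star$. The regret on $I_\ell$ is therefore at least $T/(24L^2)$. ∎

### A.3 Proof of Theorem 3

We have $0<t_{j+1}\le t_j/A$. Iterating (3) also gives $t_{j+r}\ge A^{-r}F^{(r)}(t_j)$.

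Suppose first that $t_r<1$. Then $F^{(r)}(T)<A^r$, so the stated regret bound exceeds $T$. Moreover, either all leaves are feasible or (4) forces $\varepsilon(T)=1$. Playing one leaf is safe in both cases. From now on assume $t_r\ge1$.

**Exploration.** For $n$ independent samples in $[0,1]$, the empirical mean errs by more than $u$ with probability at most $2e^{-2nu^2}$, by Hoeffding's inequality. The same bound holds for the empirical distribution function in sup norm [20].

Draw the outcome sequences in advance. A union bound gives an event $\mathcal E$ of probability at least $1-\delta$ on which all these errors are at most $\sqrt{\iota/n}$, for every leaf, every coordinate and every $n\le T$. We work on $\mathcal E$.

By (2), the best feasible leaf is always plausible. Its index is always at least $J^\star$. A leaf with $n_\ell\ge2$ was last selected when it had $n_\ell-1\ge n_\ell/2$ samples, and it was then plausible with index at least $J^\star$. Since $2\sqrt2\le3$,
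$$J^\star-\mu_\ell\le3\sqrt{\iota/n_\ell},\qquad \mathrm{ex}(P_\ell)\le3\sqrt{\iota/n_\ell}\,/\beta.\tag{7}$$
Both bounds are trivial when $n_\ell=1$.

**Size of promotions.** We claim that every node off the path to $\ell^\star$ satisfies
$$y(s)\ge x_{d(s)}-S(s).\tag{8}$$
This is an equality at leaves. If there is no tie at $s$, it is inherited from the chosen child, because Strahler numbers do not decrease towards the root.

Suppose there is a tie. At most one child has Strahler number $S(s)$, so the chosen child has number at most $S(s)-1$. This compensates for the decrease of the level by one, and (8) follows.

Off the path we have $S(s)\le r-1$, and every leaf has $x_\ell\ge r$. Hence $y(s)\ge1$ off the path, and $x_\ell-r+1\le z_\ell\le x_\ell$ for $\ell\ne\ell^\star$.

It follows that $n_\ell\le\lfloor t_{z_\ell}\rfloor$ and $n_\ell>t_{x_\ell+1}\ge t_{z_\ell+r}$ for these leaves. Together they receive at most $Lt_1\le T/8$ visits, so the Fill step is well defined. For $\ell^\star$ we have $z_{\ell^\star}=0$ and $n_{\ell^\star}=\lfloor t_r\rfloor$. Every leaf therefore satisfies
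$$t_{z_\ell}/2\le N(\ell)\le t_{z_\ell},\qquad n_\ell\ge t_{z_\ell+r}/2.\tag{9}$$

**One leaf dominates each node.** Levels do not increase towards the root. If a child and its parent have different values of $d$, the parent's level is strictly smaller.

Let $\ell\ne d(s)$ be a leaf below $s$. The nodes with $d=\ell$ form a path upward from $\ell$ that ends strictly below $s$. Its top node has level $z_\ell$. Thus $z_\ell\ge y(s)+1\ge z_{d(s)}+1$.

**Safety.** Fix $s$, and write $d=d(s)$, $t=t_{z_d}$ and $N=N(s)$. The other leaves below $s$ have at most $LF(t)/A=\beta t\varepsilon(t)/8$ visits in total. By (9), $t/2\le N\le2t$.

Their share of the pool is thus at most $\beta\varepsilon(t)/4$, which is at most $\beta\varepsilon(N)/2$ by (3). Inequality (2) gives
$$\mathrm{ex}(P_s)\le\mathrm{ex}(P_d)+\varepsilon(N)/2.$$
This suffices if all leaves are feasible, and there is nothing to prove if $\varepsilon(N)=1$. In the remaining case, (9) and (3) give
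$$n_d\ge A^{-r}F^{(r)}(t)/2\ge A^{-r}F^{(r)}(N)/4.$$
By (7) and (4),
$$\mathrm{ex}(P_d)\le\frac6\beta\sqrt{\frac{A^r\iota}{F^{(r)}(N)}}\le\frac{\varepsilon(N)}2 .$$
So the run is safe on $\mathcal E$.

**Regret.** The sequence $t_j/\sqrt{t_{j+r}}$ is nonincreasing in $j$. Indeed, $\varepsilon(t_{j+r})\ge\varepsilon(t_j)$, so the ratio of consecutive terms is
$$\frac{\varepsilon(t_j)/A}{\sqrt{\varepsilon(t_{j+r})/A}}\le\sqrt{\varepsilon(t_j)/A}\le1 .$$
By (7) and (9), on $\mathcal E$,
$$\sum_\ell N(\ell)(J^\star-\mu_\ell)\le3\sqrt{2\iota}\sum_\ell\frac{t_{z_\ell}}{\sqrt{t_{z_\ell+r}}}\le\frac{5L\sqrt\iota\;T}{\sqrt{t_r}} .$$
Finally, $t_r\ge A^{-r}F^{(r)}(T)$, and the complement of $\mathcal E$ contributes at most $\delta T$. ∎

### A.4 Proof of Corollaries 1 and 2

For the power profile and $x\ge b$,
$$F^{(r)}(x)=b\,(x/b)^{(1-\nu)^r},\qquad F^{(r)}(x)\varepsilon(x)^2=b\,(x/b)^{(1-\nu)^r-2\nu}.$$
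If $\nu\le\nu_r$, the second expression is at least $b$, so (4) holds with $\delta=1/T$ and $b=C\ln T$. Theorem 1 with $\sigma=0$ and Theorem 3 then give part 1 of Corollary 1. When all leaves are feasible, Theorem 3 does not need (4).

If $\nu>\nu_r$ and $b$ is polylogarithmic, the second expression at $x=T$ tends to zero. Theorem 2 gives part 2.

For the PAC profile and $x\ge b$, we have $F^{(r)}(x)=\max\{\eta^rx,b\}$ and $\varepsilon(x)\ge\eta$. So (4) holds and $F^{(r)}(T)=\eta^rT$, which gives part 3.

For Corollary 2, take the event $\mathcal E$ with $\delta=1/4$. Its definition does not depend on the planner. On $\mathcal E$, the empirical cost law $\hat P_s$ satisfies
$$\|\hat P_s-P_s\|\le\frac1{N(s)}\sum_{\ell\text{ below }s}\sqrt{\iota N(\ell)}\le\sqrt{L\iota/N(s)} .$$
By (2), a passing run in $\mathcal E$ is safe at internal nodes for the power profile with $\nu=1/2$. Passing with probability $3/4$ thus implies such safety with probability $1/2$. Since $\nu_r<1/2$, Theorem 2 gives part 1.

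For part 2, we have $\sigma x\le F_\sigma(x)\le2\sigma x$ whenever $x\ge b/\sigma^2$. The assumption on $T$ keeps $F_\sigma^{(j)}(T)$ in this range for $0\le j\le r-1$. Hence $F_\sigma^{(r)}(T)\le(2\sigma)^rT$, and Theorem 1 applies. ∎

### A.5 Proof of Theorem 4

We may assume $\varepsilon(T)<1$. Let $W$ be the number of deterministic policies plus the number of vertices. Put $A=8W^2/(\beta p_0)$ and $\iota=\ln(8KW^2T/\delta)$, and define $t_j$ as before. For large $C$, the hypothesis gives $t_H\ge1$.

**Exploration.** Run Explore with policies in place of leaves and $H$ in place of $r$. A policy is plausible if, at each vertex visited by $m\ge1$ of its rollouts, the empirical law of those $m$ costs has excess at most $\sqrt{\iota/m}/\beta$. This produces counts $n_\pi$, levels $x_\pi\ge H$ and a winner $\pi^\star$.

Use the concentration bounds of Section A.3 for each policy's rewards and for its costs conditional on each vertex it reaches. Also use the Chernoff bound: if $p_0n\ge8\iota$, then $n$ rollouts of a policy that reaches $v$ visit it at least $p_0n/2$ times, except with probability $e^{-\iota}$.

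We apply the Chernoff bound to every prefix of each policy's exploration samples, and once per vertex to a block of fresh rollouts defined below. The total failure probability is at most $6KW^2Te^{-\iota}\le\delta$. On the good event, the argument for (7) gives
$$J^\star-\mu_\pi\le3\sqrt{\iota/n_\pi},\qquad \mathrm{ex}(P_{v,\pi})\le\frac4\beta\sqrt{\frac{\iota}{p_0n_\pi}}\quad\text{whenever }\pi\text{ reaches }v.\tag{10}$$
The second bound is trivial if $p_0(n_\pi-1)<8\iota$. Otherwise $\pi$ had at least $p_0n_\pi/4$ samples at $v$ when it was last selected.

**Additional rollouts.** From the top down, we mark certain vertices as *heads*. The root is a head, with policies $\pi_{\rm root}=\psi_{\rm root}=\pi^\star$ and level $y=0$.

An edge $u=(s,a)$ is a head if $a\ne\psi_{u'}(s)$, where $u'$ is the lowest head above it. In that case:

- Let $\pi_u$ be the most explored policy that reaches $u$.
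- Let $\psi_u$ take action $a$ at $s$, follow $\pi_u$ below $u$, and follow $\psi_{u'}$ elsewhere.
- Set $y(u)=x_{\pi_u}-H+\mathrm{dep}(u)$, where $\mathrm{dep}(u)\in\{1,\dots,H\}$ counts the decisions up to and including $u$.

Levels strictly increase along nested heads, because depth increases and $x_{\pi_u}$ cannot decrease. For each non-root head, play a block of $\lfloor t_{y(u)}\rfloor$ rollouts of $\psi_u$. These blocks and the exploration use at most $Wt_1\le F(T)/8$ rollouts. The remaining rollouts form the root's block and follow $\pi^\star$.

The policy $\psi_u$ reaches no head other than $u$ and the heads above it. Indeed, it declines the other edges at $s$, and it declines the first head on any path below $u$. Outside the subtree of $s$ it agrees with $\psi_{u'}$, so induction applies.

**Safety.** Fix a vertex $v$ with $\varepsilon(N(v))<1$. Let $u$ be the lowest head at or above $v$, and put $t=t_{y(u)}$. Both $\psi_u$ and $\pi_u$ reach $v$, and $P_{v,\psi_u}=P_{v,\pi_u}$.

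Any other block that reaches $v$ belongs to a head strictly below $u$, so it has length at most $t_{y(u)+1}$. If $u$ is the root or $\mathrm{dep}(u)<H$, each policy reaching $v$ was also explored at most $t_{y(u)+1}$ times. In this case, at most $WF(t)/A$ visits to $v$ come from outside the block of $u$.

If $\mathrm{dep}(u)=H$, no decision remains, so $P_v=P_{v,\pi_u}$ exactly. Each policy reaching $v$ was then explored at most $t$ times.

In both cases $N(v)\le Wt$. The hypothesis gives $N(v)\ge C\ln(2T/\delta)$. For large $C$ the Chernoff bound therefore applies to the block of $u$, which has length at least $t/2$. That block supplies at least $p_0t/4$ visits to $v$. By (3),
$$\|P_v-P_{v,\pi_u}\|\le\frac{4W\varepsilon(t)}{Ap_0}\le\frac{4W^2\varepsilon(N(v))}{Ap_0}=\frac{\beta\,\varepsilon(N(v))}2 .$$

For a non-root head, $x_{\pi_u}+1\le y(u)+H$. For the root, $n_{\pi^\star}=\lfloor t_H\rfloor$. In either case,
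$$n_{\pi_u}\ge t_{y(u)+H}/2\ge A^{-H}F^{(H)}(N(v))/(2W).$$
For large $C$, (10) gives $\mathrm{ex}(P_{v,\pi_u})\le\varepsilon(N(v))/2$. Safety at $v$ follows from (2).

**Regret.** Rollouts outside the root's block lose at most $F(T)/8$ in total. By (10), the root's block loses at most $3T\sqrt{2A^H\iota/F^{(H)}(T)}$, which is at most $T\varepsilon(T)/2$ for large $C$. The failure event adds at most $\delta T$. ∎
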